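\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Div}{div}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}

\title{Which control-to-deformation mappings can form a kink?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haubner, Siebenborn and Ulbrich deform a circular obstacle by solving the Lam\'e system with a smoothed boundary load. The scalar control is multiplied by the normal vector either after the smoothing (strategy S2) or before it (strategy S3). In their computations both strategies approach the kinks of the profile of least Stokes drag. We prove that the two behave differently in the continuous planar setting when the outer boundary is far away. Under the volume constraint, no shape with a kink is a limit of obstacles produced by S2 without folding. This holds for all Lam\'e parameters, with no bound on the control and no positive lower bound on the Jacobian, and it fails for every smaller volume. Under the same constraint, S3 approximates explicit convex lenses with right-angled kinks, at an algebraic rate in the lower bound on the Jacobian.
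\end{abstract}

\section{Introduction}

Optimal shapes in fluid dynamics are often not smooth. The classical example is the body of given volume and least Stokes drag, which has pointed ends \cite{Pi}. In two dimensions these are right-angled kinks \cite{Ri}.

The method of mappings \cite{MS} represents the competing shapes by transformations $\tau=\id+w$ of a reference domain. Haubner, Siebenborn and Ulbrich \cite{HSU} set $w=S(c)$, where $c$ is a scalar control on the design boundary and the linear operator $S$ combines a Laplace--Beltrami equation with an elliptic extension. They fix the volume and the barycenter of the obstacle, require $\det D\tau\ge\eta_1$, and add $\frac\alpha2\|c\|_{L^2}^2$ to the objective. Every feasible shape is of class $C^1$, so a kink can only arise in a limit. Three operators are compared in \cite{HSU}. The first one, S1, moves the boundary in the normal direction and leaves the tips round. The other two, S2 and S3, use linear elasticity and differ only in the order of two operations on the boundary. Both are observed to approximate the kink.

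Other work on the choice of deformations includes nearly conformal maps \cite{ISW}, deformations induced by normal forces \cite{EHLW}, and descent in $W^{1,\infty}$ \cite{DHH}. Closest to our topic is the study of Onyshkevych and Siebenborn \cite{OS}. They find numerically that the determinant constraint limits S3 near the tips of Navier--Stokes profiles, and they propose a nonlinear extension. On the analytic side, Alessandrini and Nesi \cite{AN} show that a solution of the Lam\'e system can fold although it maps a circle diffeomorphically onto a convex curve. Their example concerns one chosen parametrization of the boundary. An optimizer, however, may use any control and any nearby shape. We know of no earlier result that decides whether a kink lies in the closure of the feasible set.

In this article we ask whether S2 and S3 really can form a kink as $\alpha$ and $\eta_1$ tend to zero. The answer depends on the order of the two operations.
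\begin{itemize}
\item For S2, every limit of feasible obstacles has a convex hull without corners (Theorem~\ref{thm:S2}). No convexity, symmetry or regularity of the limit is assumed. The obstruction is caused by the volume constraint and disappears for any smaller volume (Remark~\ref{rem:sharp}).
\item For S3, with the radius and the Lam\'e parameters of \cite{HSU}, feasible obstacles converge to a convex lens with two right angles. The distance is $O(\eta_1^{3.38})$ (Theorem~\ref{thm:S3}). For all other radii and Lam\'e parameters, S3 reaches lenses with sufficiently obtuse kinks.
\end{itemize}
These statements refer to the exterior of a disc. For each target shape they persist in all sufficiently large dilates of a smooth hold-all domain.

Section~\ref{sec:setting} describes the two strategies by holomorphic functions and estimates the effect of the outer boundary. Section~\ref{sec:S2} proves the obstruction for S2, and Section~\ref{sec:S3} constructs the lenses for S3.

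\section{Elastic Transformations of a Circular Obstacle}\label{sec:setting}

We identify $\mathbb R^2$ with $\mathbb C$. The reference obstacle is a disc of radius $a$, which we rescale to the unit disc. Its boundary $\Gamma$ is parametrized by $z=e^{i\theta}$, and $\mean{\cdot}$ denotes the mean over $\theta$. We fix a bounded smooth domain $U\ni0$ and set, for large $R$,
\[
\Omega_R=\{z\in RU:|z|>1\},\qquad \Omega=\Omega_\infty=\{|z|>1\}.
\]
The outer normal on $\Gamma$ is $n=-z$. The Lam\'e parameters are $\mu=1$ and $\lambda>-1$, and the stress is $\sigma(w)=Dw+Dw^\top+\lambda(\Div w)I$. The displacement solves
\begin{equation}\label{eq:lame}
\Div\sigma(w)=0\ \text{ in }\Omega_R,\qquad w=0\ \text{ on }\partial(RU).
\end{equation}
For $R=\infty$ the last condition is replaced by $Dw\in L^2(\Omega)$, so that translations are free. We call $\tau=\id+w$ an \emph{S2-transformation} or an \emph{S3-transformation} if, for some real $c\in L^2(\Gamma)$,
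\begin{align}
\sigma(w)n&=bn, & b-a^{-2}\partial_\theta^2b&=c,\tag{S2}\\
\sigma(w)n&=b, & b-a^{-2}\partial_\theta^2b&=cn,\tag{S3}
\end{align}
respectively. The computations in \cite{HSU} use $\lambda=0$ and $a=\frac12$. In both cases $b\in H^2(\Gamma)$, so $w$ is of class $C^2$ up to the boundary.

We call $\tau$ \emph{admissible} if $\det D\tau>0$ on $\overline{\Omega_R}$ and the trace $\gamma=\tau|_\Gamma$ is a positively oriented Jordan curve. The compact set $D_\tau$ enclosed by $\gamma$ is the \emph{obstacle}. By the degree formula, admissibility means that $\tau$ is an orientation preserving diffeomorphism, up to the boundary, onto $RU\setminus D_\tau$ (onto $\mathbb C\setminus D_\tau$ if $R=\infty$).

A compact set $D$ has a \emph{kink} at $P\in D$ if $D\subset P-\Lambda$ for a closed sector $\Lambda$ with vertex $0$ and opening less than $\pi$. Equivalently, $P$ is a corner of the convex hull of $D$. We write $|D|$ for the area and $d_H$ for the Hausdorff distance.

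\subsection{Complex representation}

Throughout we use
\[
K=\lambda+2,\qquad p=\frac{K+1}2,\qquad q=\frac{K-1}2,\qquad
L\xi=\Re\xi+iK\Im\xi=p\xi-q\bar\xi .
\]
The next lemma is a form of the Kolosov--Muskhelishvili representation \cite{Mu}.

\begin{lemma}\label{lem:rep}
Every $\gamma\in C^2(\Gamma,\mathbb C)$ is the trace of exactly one $\tau=\id+w\in C^1(\overline\Omega)$ such that $w$ solves \eqref{eq:lame} with $R=\infty$. There are holomorphic functions $G=\sum_{m\ge2}G_mz^{-m}$ and $E=\sum_{m\ge0}E_mz^{-m}$, continuous up to $\Gamma$, with
\begin{equation}\label{eq:rep}
\tau_z=L(1+G),\qquad \overline{\tau_{\bar z}}=\frac{E}{z^2}-q\Big(\bar z-\frac1z\Big)G'.
\end{equation}
On $\Gamma$, with $\gamma'=\partial_\theta\gamma$,
\begin{equation}\label{eq:trace}
\gamma'=iz\big(L(1+G)-\bar E\big),\qquad \sigma(w)n=2\big((K-1)\Re G+\bar E\big)n .
\end{equation}
Conversely, every such pair $(G,E)$ defines a solution, up to a translation.
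\end{lemma}

\begin{proof}
Since $\Div w=2\Re w_z$, the system $\Delta w+(\lambda+1)\nabla\Div w=0$ says that $G=L^{-1}w_z$ is holomorphic. Then $w_{z\bar z}=-q\overline{G'}$, so $\overline{w_{\bar z}}+q(\bar z-1/z)G'$ is holomorphic too. Both functions are square integrable near $\infty$ and hence $O(z^{-2})$. This gives \eqref{eq:rep}. Continuity of $G$ implies $(|z|-1)G'\to0$ at $\Gamma$, so $\tau_{\bar z}=z^2\bar E$ there. Now \eqref{eq:trace} follows from
\[
\gamma'=iz\tau_z-i\bar z\tau_{\bar z},\qquad \sigma(w)n=2(\lambda+1)(\Re w_z)n+2w_{\bar z}\bar n .
\]
Conversely, a pair $(G,E)$ yields the bounded solution
\begin{equation}\label{eq:w}
w=p\int G\,dz-qz\bar G+\overline{\int\big(Ez^{-2}+qG'z^{-1}\big)\,dz}.
\end{equation}
Finally, let $\gamma$ be given. The Fourier mode $-1$ of $\gamma'/(iz)$ vanishes. By \eqref{eq:trace}, the modes $\le-2$ determine $G$, and the modes $\ge0$ then determine $E$. Both series converge absolutely on $\Gamma$.
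\end{proof}

By \eqref{eq:trace}, the load is normal if and only if $\Im E=0$ on $\Gamma$. So for $R=\infty$ and sufficiently regular data, S2 is characterized by
\begin{equation}\label{eq:S2}
E\ \text{ is a real constant.}
\end{equation}
For S3 write $b=Bn$. The vector $(a^2-\partial_\theta^2)b$ is normal if and only if
\begin{equation}\label{eq:residual}
(a^2+1-\partial_\theta^2)\Im B-2\partial_\theta\Re B=0 .
\end{equation}
Inserting $B=2((K-1)\Re G+\bar E)$ and comparing Fourier coefficients gives
\begin{equation}\label{eq:S3}
\Im E_0=0,\qquad \big(a^2+(m+1)^2\big)E_m+2m(K-1)G_m=0\quad(m\ge1),
\end{equation}
where $G_1=0$.

\begin{remark}
On $\Gamma$, the radial stretch $\Re(\bar z\,\partial_r\tau)$ exceeds the tangential stretch $\Re(\gamma'/(iz))$ by $2\Re E$. The proofs below rest on the idea that the tangential stretch vanishes at a kink, so that the sign of $\Re E$ decides whether the map folds. For S2 the volume constraint makes the constant $E$ negative. For S3 the function $E$ oscillates and can be positive at the kink.
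\end{remark}

\subsection{On the influence of the outer boundary}

Let $\tau_R[\gamma]=\id+w_R$ denote the transformation with trace $\gamma$ whose displacement solves \eqref{eq:lame}.

\begin{lemma}\label{lem:wall}
For each $k\ge0$ there is $C_k$ such that, for all large $R$,
\[
\big\|D\tau_R[\gamma]-D\tau_\infty[\gamma]\big\|_{C^k(\overline{\Omega_R})}\le C_k(\log R)^{-1/2}\,\|\gamma-\id\|_{L^\infty(\Gamma)} .
\]
\end{lemma}

\begin{proof}
By linearity assume $\|\gamma-\id\|_{L^\infty}=1$. Then $|G_m|+|E_m|\le C(m+1)$. For $|z|\ge2$, formula \eqref{eq:w} gives $|w_\infty|\le C$ and $|D^kw_\infty|\le C_k|z|^{-k-1}$ for $k\ge1$.

Let $\chi$ be $0$ for $|z|\le R^{1/2}$, be $1$ for $|z|\ge R^{3/4}$, and be affine in $\log|z|$ in between. Then $\|D(\chi w_\infty)\|_{L^2}^2\le C/\log R$. The difference $v=w_R-w_\infty$ solves the Lam\'e system, and $v+\chi w_\infty\in H_0^1(\Omega_R)^2$. On this space
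\[
\int\sigma(\phi):D\phi=\int|D\phi|^2+(\lambda+1)(\Div\phi)^2 .
\]
Testing with $v+\chi w_\infty$ therefore gives $\|Dv\|_{L^2}^2\le C/\log R$. We conclude by local elliptic estimates on balls of fixed size. Near $\Gamma$ we use that $v|_\Gamma=0$. Near $\partial(RU)$ we apply them to $w_R$, which vanishes there, and use the decay of $Dw_\infty$. The constants are uniform in $R$ because dilation flattens $\partial U$.
\end{proof}

\section{Scalar Smoothing: No Kinks at Fixed Volume}\label{sec:S2}

We use the Schwarz lemma for quasiconformal maps \cite[Ch.~II, \S3]{LV}: a $K$-quasiconformal map of one simply connected hyperbolic domain into another sends points at hyperbolic distance at most $d$ to points at hyperbolic distance at most $C(K,d)$. The proof passes to a harmonic map with prescribed dilatation, a class studied in \cite{HS}. Steps 2 and 3 follow the pattern of the boundary lemmas of Hopf and of Julia--Carath\'eodory.

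\begin{theorem}\label{thm:S2}
Let $\lambda>-1$, and let $D$ be a compact set with a kink. Then there are $\delta>0$ and $R_0$ such that, for $R_0\le R\le\infty$, every admissible S2-transformation of $\Omega_R$ with $|D_\tau|\ge\pi$ satisfies $d_H(D_\tau,D)\ge\delta$.
\end{theorem}

\begin{proof}
Let $P\in D\subset P-\Lambda$. Suppose that there are admissible S2-transformations $\tau_\ell$ of $\Omega_{R_\ell}$, with $R_\ell\to\infty$ and traces $\gamma_\ell$, whose obstacles have area at least $\pi$ and converge to $D$. The $\gamma_\ell$ are uniformly bounded.

\emph{Step 1: a harmonic limit.}
Let $(G_\ell,E_\ell)$ be the pair of $\tau_\infty[\gamma_\ell]$, and put
\[
\rho_\ell=1-\Re E_\ell(\infty)=\Re\mean{e^{-i\theta}\gamma_\ell},\qquad H_\ell=\rho_\ell+G_\ell .
\]
The load of $\tau_\ell$ is normal. By Lemma~\ref{lem:wall} and \eqref{eq:trace}, $\Im E_\ell\to0$ in every $C^k(\Gamma)$, and hence so does $E_\ell-(1-\rho_\ell)$. Define a harmonic map $u_\ell$ on $\Omega$ by
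\[
\partial_zu_\ell=pH_\ell,\qquad \partial_{\bar z}u_\ell=q\,\overline{H_\ell/z^2},\qquad \mean{u_\ell|_\Gamma}=\mean{\gamma_\ell}.
\]
It is single valued because $H_\ell$ has no term $z^{-1}$, and $u_\ell-p\rho_\ell z$ is bounded. On $\Gamma$,
\begin{equation}\label{eq:du}
\partial_\theta u_\ell=iz\,LH_\ell,\qquad \partial_ru_\ell=z\,(K\Re H_\ell+i\Im H_\ell).
\end{equation}
Comparison with \eqref{eq:trace} shows that $u_\ell|_\Gamma-\gamma_\ell\to0$ in every $C^k(\Gamma)$.

Along a subsequence, $\rho_\ell\to\rho$ and $\gamma_\ell\rightharpoonup\gamma$ weakly$^*$ in $L^\infty$. By convexity, $P-\gamma\in\Lambda$ almost everywhere. By Poisson's formula, $u_\ell$ converges locally uniformly to
\begin{equation}\label{eq:poisson}
u(z)=(|z|^2-1)\left(\frac{p\rho}{\bar z}+\mean{\frac{\gamma}{|z-e^{i\theta}|^2}}\right).
\end{equation}
Thus $H_\ell\to H=\rho+G$ locally uniformly in $\Omega\cup\{\infty\}$, with $u_z=pH$ and $u_{\bar z}=q\overline{H/z^2}$.

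A curve $\sum_k\hat\gamma_ke^{ik\theta}$ has signed area $\pi\sum_kk|\hat\gamma_k|^2$. The signed areas of $u_\ell|_\Gamma$ and $\gamma_\ell$ differ by $o(1)$, as an integration by parts shows. So \eqref{eq:du} and Fatou's lemma give
\begin{equation}\label{eq:area}
\rho^2\ge1+\sum_{m\ge2}\Big(\frac{p^2}{m-1}-\frac{q^2}{m+1}\Big)|G_m|^2,
\end{equation}
where $G_m$ are the coefficients of the limit $G$. All weights in this sum are positive.

\emph{Step 2: an integral bound at the kink.}
Choose a unit vector $\nu$ and $\varepsilon>0$ with $\Re(\bar\nu\xi)\ge\varepsilon|\xi|$ on $\Lambda$. Let $\Re(\bar\nu\gamma_\ell)$ attain its maximum $M_\ell$ at $z_\ell\in\Gamma$. Then $M_\ell\to\Re(\bar\nu P)$. Since $\gamma_\ell$ is a positively oriented Jordan curve, $\gamma_\ell'=i\nu|\gamma_\ell'|$ at $z_\ell$.

Let $\hat u_\ell$ be given by \eqref{eq:poisson} with $(\rho_\ell,\gamma_\ell)$ in place of $(\rho,\gamma)$. Then $\hat u_\ell-u_\ell\to0$ in $C^1(\overline\Omega)$. Write $\nu\bar z_\ell=e^{i\vartheta_\ell}$, so that $LH_\ell(z_\ell)=|\gamma_\ell'(z_\ell)|e^{i\vartheta_\ell}+o(1)$. By \eqref{eq:du},
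\[
\Re\big(\bar\nu\,\partial_r\hat u_\ell(z_\ell)\big)=|\gamma_\ell'(z_\ell)|\big(K\cos^2\vartheta_\ell+K^{-1}\sin^2\vartheta_\ell\big)+o(1)\ge o(1).
\]
On the other hand,
\[
\frac{\Re(\bar\nu\hat u_\ell(rz_\ell))-M_\ell}{r-1/r}
=p\rho_\ell\cos\vartheta_\ell-\mean{\frac{M_\ell-\Re(\bar\nu\gamma_\ell)}{(r-1)^2/r+|z_\ell-e^{i\theta}|^2}} .
\]
The last mean increases as $r\downarrow1$. Hence, for every $r>1$,
\begin{equation}\label{eq:hopf}
\mean{\frac{M_\ell-\Re(\bar\nu\gamma_\ell)}{(r-1)^2/r+|z_\ell-e^{i\theta}|^2}}\le p|\rho_\ell|+o(1).
\end{equation}
After passing to a subsequence and rotating the coordinates, $z_\ell\to1$. Letting first $\ell\to\infty$ and then $r\downarrow1$, we find that the $\Lambda$-valued function
\[
h=\frac{P-\gamma}{|1-e^{i\theta}|^2}
\]
is integrable.

\emph{Step 3: the derivative vanishes at the kink.}
We rewrite \eqref{eq:poisson} as
\[
u(z)-P=(|z|^2-1)\left(\frac{p\rho}{\bar z}-\mean{h\,\frac{|1-e^{i\theta}|^2}{|z-e^{i\theta}|^2}}\right).
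\]
As $z\to1$ in any Stolz angle, dominated convergence gives
\[
u(z)-P=2\big(p\rho-\mean h\big)\Re(z-1)+o(|z-1|).
\]
By the interior gradient estimate for harmonic functions, $u_z$ and $u_{\bar z}$ both have the nontangential limit $p\rho-\mean h$. But $|u_{\bar z}|\le\frac qp|u_z|$ and $q<p$, so this limit is zero. Therefore $H\to0$ nontangentially at $1$, and $H$ is not constant by \eqref{eq:area}. Moreover $\mean h=p\rho\ne0$, and for real $r>1$
\begin{equation}\label{eq:ray}
\begin{gathered}
u(r)-P=\Big(r-\frac1r\Big)\mean{h\,\frac{(r-1)^2}{|r-e^{i\theta}|^2}}\in\Lambda\setminus\{0\},\\
|u(r)-P|=o(r-1)\quad\text{as }r\downarrow1 .
\end{gathered}
\end{equation}

\emph{Step 4: the determinant and volume constraints.}
Since $\det D\tau_\ell=|\partial_z\tau_\ell|^2-|\partial_{\bar z}\tau_\ell|^2>0$, the holomorphic function $L^{-1}\partial_z\tau_\ell$ has no zeros. By the open mapping theorem, $|\partial_z\tau_\ell|$ obeys the minimum principle. On $\Gamma$ it exceeds $|\partial_{\bar z}\tau_\ell|=|1-\rho_\ell|+o(1)$. On the outer boundary, or at $\infty$, it equals $1+o(1)$. Both facts follow from Lemmas~\ref{lem:rep} and~\ref{lem:wall}. In the limit,
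\[
|LH-(\rho-1)|=|L(1+G)|\ge\min\{1,|1-\rho|\}\quad\text{in }\Omega\cup\{\infty\}.
\]
The left side equals $1$ at $\infty$ and takes smaller values nearby, since $H$ is open. Thus $|1-\rho|<1$. As $G\ne0$, inequality \eqref{eq:area} now yields $\rho>1$. In particular $1=\mean h/(p\rho)\in\Lambda$.

We have shown that $LH$ omits an open disc with $0$ on its boundary. Being open, $H$ therefore has no zeros. Furthermore,
\[
2(\rho-1)\Re H\le|LH|^2\le K^2|H|^2 .
\]
So $1/H$ takes values in a half-plane. Together with the Schwarz lemma this gives
\begin{equation}\label{eq:herglotz}
\Re\frac1H\le C,\qquad \Big|\frac1{H(z)}\Big|\le\frac{C}{|z|-1}\qquad(1<|z|<2).
\end{equation}

\emph{Step 5: the contradiction.}
Let $V=\mathbb C\setminus(P-\Lambda)$. By \eqref{eq:poisson}, the distance from $u(z)$ to the convex set $P-\Lambda$ tends to zero as $|z|\to1$. Hence the image of the circle $|z|=r$ has winding number $0$ about a given point of $V$ if $r$ is close to $1$. For large $r$ the winding number is $1$. The Jacobian $|H|^2(p^2-q^2|z|^{-4})$ of $u$ is positive, so each point of $V$ has exactly one preimage. The inverse $u^{-1}:V\to\Omega$ is smooth and $K$-quasiconformal.

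For small $t>0$ let $z(t)=u^{-1}(P+t)$, and let $r(t)$ be the least $r>1$ with $|u(r)-P|=t$. By \eqref{eq:ray}, $r(t)\to1$ and $(r(t)-1)/t\to\infty$ as $t\to0$. The points $P+t$ and $u(r(t))$ lie on the arc of radius $t$ in $P+\Lambda$. Their hyperbolic distance in $V$ is bounded, because $V$ is invariant under dilations about $P$. By the quasiconformal Schwarz lemma, $z(t)$ and $r(t)$ are at bounded hyperbolic distance in $\Omega\cup\{\infty\}$. Thus $z(t)\to1$ within a Stolz angle, and
\begin{equation}\label{eq:fast}
(|z(t)|-1)/t\to\infty .
\end{equation}
Now differentiate $u(z(t))=P+t$. With $\xi=H(z)\dot z/z$ we obtain $pz\xi+q\bar\xi/\bar z=1$, and so $\xi=1/K+O(|z-1|)$. By \eqref{eq:herglotz},
\[
\frac{d}{dt}\log|z|=\Re\frac{\xi}{H}\le\frac CK+O\Big(\frac{|z-1|}{|z|-1}\Big)\le C' .
\]
Hence $\log|z(t)|\le C't$, which contradicts \eqref{eq:fast}.
\end{proof}

For the optimization problem this means a gap in the optimal value that no choice of $\alpha$ and $\eta_1$ can close.

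\begin{corollary}\label{cor:gap}
Let $\mathcal J$ be a lower semicontinuous functional on the nonempty compact subsets of $\mathbb C$, with values in $(-\infty,\infty]$. Assume that every minimizer of $\mathcal J$ has a kink. Then the infimum of $\mathcal J(D_\tau)$ over the admissible S2-transformations of $\Omega_\infty$ with area $\pi$ and barycenter $0$ is strictly larger than $\inf\mathcal J$.
\end{corollary}

\begin{proof}
For $R=\infty$ we have $E=1-\rho$, and the error terms above vanish. The minimum principle of Step 4 gives $|1-\rho|<1$. Inequality \eqref{eq:hopf} holds for every direction $\nu$ and yields $\max\Re(\bar\nu(\gamma-\mean\gamma))\le4p\rho<8p$. So the obstacles lie in a fixed disc. If there were no gap, a minimizing sequence would subconverge in $d_H$ to a minimizer of $\mathcal J$, contrary to Theorem~\ref{thm:S2}.
\end{proof}

\section{Vector-Valued Smoothing: A Right-Angled Lens}\label{sec:S3}

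\subsection{On the choice of the control}

For $0<\beta<\frac12$ and $|s|\le1$ write
\[
f(s)=(1-s)^\beta=\sum_{j\ge1}d_j(1-s^j),\qquad d_1=\beta,\quad d_{j+1}=\frac{j-\beta}{j+1}\,d_j .
\]
The sequence $d_j$ is positive, decreasing and convex, with $\sum d_j=1$ and $d_j\le\beta/j$. We will use
\begin{equation}\label{eq:f}
\Re f\ge(1-|s|)^\beta,\quad |\arg f|\le\frac{\pi\beta}2,\quad |\Im s^j|\le j^\beta|f|,\quad |1-s^j|\le2j^\beta|f| .
\end{equation}
The last two bounds follow from $|1-s^j|\le j|1-s|$ and $\min\{1,x\}\le x^\beta$. Put
\[
k_j=\frac{4j(K-1)}{4j^2+4j/K+1+a^2},\qquad g(s)=\sum_{j\ge1}d_jk_j(1-s^j),
\]
and let $g_0=g(0)$ and $\kappa=1+1/K$. For $A>0$ and $0<t\le1$ define, with $s=tz^{-2}$,
\begin{equation}\label{eq:ansatz}
\begin{gathered}
1+G=E_*+A\big(f(s)+g(s)/K\big),\qquad E=E_*-Ag(s),\\
E_*=1-A(1+g_0/K).
\end{gathered}
\end{equation}
Then $G(\infty)=0$, $G_{2j}=-Ad_j(1+k_j/K)t^j$ and $E_{2j}=Ad_jk_jt^j$. The numbers $k_j$ are chosen so that \eqref{eq:S3} holds. For $t<1$ we thus obtain an S3-transformation of $\Omega_\infty$ with a smooth control. By \eqref{eq:trace}, the trace with mean zero satisfies
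\begin{gather}
\frac{\gamma_t'}{ie^{i\theta}}=A\big(\Re(f+\kappa g)+iK\Im f\big),\label{eq:tangent}\\
\frac{\gamma_t}{Ae^{i\theta}}=1+\kappa g_0+\sum_{j\ge1}d_jt^j\Big(\frac{K+1+\kappa k_j}{2(2j-1)}e^{-2ij\theta}+\frac{K-1-\kappa k_j}{2(2j+1)}e^{2ij\theta}\Big).\label{eq:curve}
\end{gather}
These formulas also define the limit curve $\gamma_1$. The signed area of $\gamma_t$ is
\begin{equation}\label{eq:lensarea}
\begin{gathered}
\pi A^2\Big((1+\kappa g_0)^2-\sum_{j\ge1}W_jd_j^2t^{2j}\Big),\\
W_j=\frac{(K+1+\kappa k_j)^2}{4(2j-1)}-\frac{(K-1-\kappa k_j)^2}{4(2j+1)}>0 .
\end{gathered}
\end{equation}

We consider two sets of parameters.
\begin{itemize}
\item[\textbf{P1}] $\lambda=0$, $a=\frac12$ and $\tan\frac{\pi\beta}2\le\frac12$. In particular $\beta<0.3$.
\item[\textbf{P2}] $\lambda>-1$ and $a>0$ are arbitrary, and $\beta$ is sufficiently small.
\end{itemize}
In case P1 we have $K=2$ and $\kappa=\frac32$. The sequence $k_j=4j/(4j^2+2j+\frac54)$ is then decreasing, with $k_1=\frac{16}{29}<0.56$, $k_2=\frac{32}{85}$ and $k_j\le1/(j+\frac12)$.

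\subsection{Volume, Jacobian and injectivity}

\begin{lemma}\label{lem:est}
In both cases the following estimates hold.
\begin{enumerate}
\item[(i)] $\sum_jW_jd_j^2<2g_0$.
\item[(ii)] For $|s|<1$,
\[
\Re(f+g/K)-|g|-(K-1)(1-|s|)\,|f'+g'/K|\ge\tfrac1{100}\Re f .
\]
\item[(iii)] For $t<1$, $\gamma_t$ is a positively oriented Jordan curve.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with P1.

(i) We have $g_0\ge d_1k_1+d_2k_2\ge0.68\beta$ and $W_j\le3.69/(2j-1)$. Since $\sum_jj^{-2}(2j-1)^{-1}<1.13$, the sum in (i) is at most $4.17\beta^2<1.36\beta\le2g_0$.

(ii) Comparison of Taylor coefficients and \eqref{eq:f} give
\[
(1-|s|)\,|f'+g'/2|\le1.28\,\beta(1-|s|)^\beta\le0.384\Re f .
\]
Termwise comparison gives $0\le\Re g\le0.56\Re f$. Since $k_jj^\beta\le\frac12$ for $j\ge2$ and $|f|\le\frac{\sqrt5}2\Re f$, we also have
\[
|\Im g|\le\big(0.56\beta+0.5(1-\beta)\big)|f|\le0.6\Re f .
\]
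The convex function $x\mapsto(x^2+0.36)^{1/2}-x/2$ is at most $0.6$ at $x=0$ and at $x=0.56$. Hence $|g|-\frac12\Re g\le0.6\Re f$, and (ii) follows from $1-0.384-0.6>0.01$.

(iii) By \eqref{eq:f} and \eqref{eq:tangent}, $\gamma_t'/(ie^{i\theta})$ is nonzero and has argument in $[-\frac\pi4,\frac\pi4]$. The series in \eqref{eq:curve} is bounded in modulus by
\[
\sum_j\frac{2d_j}{2j-1}\le4\beta\log2<\frac{1+\beta}{\sqrt2}\le\frac{1+\kappa g_0}{\sqrt2}.
\]
So $\gamma_te^{-i\theta}$ has argument in $(-\frac\pi4,\frac\pi4)$. Therefore $\Im(\gamma_t'/\gamma_t)>0$, and $\arg\gamma_t$ increases strictly by $2\pi$ over one period.

In case P2 we have $0<k_j\le C/j$. The left side of (i) is $O(\beta^2)$, while $g_0\ge k_1\beta$. By \eqref{eq:f}, both $|g|$ and $(1-|s|)|f'+g'/K|$ are $O(\beta)\Re f$, which gives (ii). The two arguments in the proof of (iii) are $O(\beta)$.
\end{proof}

\subsection{On the convexity of the limit}

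\begin{lemma}\label{lem:convex}
In both cases $\gamma_1$ bounds a convex body that is symmetric about both axes. Its boundary is $C^1$ except for two kinks of interior angle $\pi-2\arctan(K\tan\frac{\pi\beta}2)$.
\end{lemma}

\begin{proof}
The symmetries follow from \eqref{eq:curve}. For $0<\theta\le\frac\pi2$ and $s=e^{-2i\theta}$ write $f=X(1+iT)$, where
\[
X=(2\sin\theta)^\beta\cos\big(\beta(\tfrac\pi2-\theta)\big),\qquad T=\tan\big(\beta(\tfrac\pi2-\theta)\big).
\]
Put $M=\Re g\ge0$ and $\psi=\kappa M/X$. In this proof primes denote derivatives in $\theta$. By \eqref{eq:tangent}, the tangent angle is
\[
\theta+\frac\pi2+\arctan\frac{KT}{1+\psi}.
\]
Since $jk_j$ is bounded, $M=O(\theta)$ and $\psi\to0$ as $\theta\to0$. By symmetry, the tangent angle jumps upward by $2\arctan(K\tan\frac{\pi\beta}2)$ at $\theta=0$ and $\theta=\pi$. It is continuous elsewhere, and its total increment is $2\pi$. It remains to show that it increases on $(0,\frac\pi2)$.

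We have $T'=-\beta(1+T^2)$ and $X'/X\ge\beta\cot\theta$. The derivative of the tangent angle has the sign of
\[
N=(1+\psi)^2+K^2T^2-K\beta(1+T^2)(1+\psi)-KT\psi' .
\]
Since $K\beta(1+T^2)\le1$ and $\psi\ge0$,
\begin{equation}\label{eq:N}
N\ge1+K^2T^2-K\beta(1+T^2)-KT\psi',\qquad \psi'\le\frac\kappa X\,(M'-\beta M\cot\theta).
\end{equation}
Here $M'=2\sum_jd_j\,jk_j\sin2j\theta$. In case P2 we have $T=O(\beta)$ and $jk_j=K-1+O(1/j)$. By \eqref{eq:f} this gives $M'=2(K-1)XT+O(\beta)X$, and so $N\ge1-O(\beta)>0$.

In case P1 we write $M'=2XT-2Z$, where
\[
Z=\sum_{j\ge1}y_j\sin2j\theta,\qquad y_j=d_j(1-jk_j)=d_j\,\frac{x+3/4}{x^2+1}\bigg|_{x=2j+1/2}.
\]
The last fraction is positive, decreasing and convex for $x\ge\sqrt3$. Hence $y_j$ is decreasing and convex. Moreover,
\[
2jy_j\le1.02\,d_j,\qquad y_1-y_2\ge\big(\tfrac{13}{29}-\tfrac{21}{170}\big)\beta\ge0.32\beta .
\]
We sum by parts twice, as in Fej\'er's treatment of series with convex coefficients \cite[Ch.~V]{Zy}:
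\[
Z=\sum_{m\ge2}(y_{m-1}-2y_m+y_{m+1})\,\frac{m\sin2\theta-\sin2m\theta}{2-2\cos2\theta}.
\]
The weights are nonnegative and add up to $y_1-y_2$. The numerator equals
\[
\sin2\theta\sum_{l=0}^{m-1}\big(1-\cos(2(m-1-2l)\theta)\big).
\]
This sum is at least $2-2\cos2\theta$ for even $m$, and at least $2-2\cos4\theta$ for odd $m$. Thus $Z\ge0$ on $(0,\frac\pi2)$, and $Z\ge0.32\beta\sin2\theta$ on $(0,\frac\pi4]$.

For $\theta\ge\frac\pi4$ we have $T\le\frac14$ and $\psi'\le3T$. So \eqref{eq:N} gives $N\ge1-2\beta-(2+2\beta)T^2>0$.

For $\theta\le\frac\pi4$ we use $Z\le1.02\,\theta$ and $(\theta/\sin\theta)^2\le\pi^2/8$ to obtain
\[
\beta\cot\theta\int_0^\theta Z\le0.255\,\beta\Big(\frac\theta{\sin\theta}\Big)^2\sin2\theta\le0.32\beta\sin2\theta\le Z .
\]
The function $\theta^{-\beta}XT$ is decreasing, so $\int_0^\theta XT\ge\theta XT/(1+\beta)$. Since $M=2\int_0^\theta(XT-Z)$ and $\theta\cot\theta\ge\frac\pi4$, it follows that
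\[
\psi'\le3T\Big(1-\frac{\beta\,\theta\cot\theta}{1+\beta}\Big)\le3T(1-0.6\beta).
\]
With $T\le\frac12$, inequality \eqref{eq:N} yields
\[
N\ge1-2\beta-(2-1.6\beta)T^2\ge0.5-1.6\beta>0 .\qedhere
\]
\end{proof}

\subsection{Approximation under the geometrical constraints}

\begin{theorem}\label{thm:S3}
Let $\lambda=0$, $a=\frac12$ and $\frac\pi2\le\omega<\pi$, and put
\[
\beta=\frac2\pi\arctan\frac{\cot(\omega/2)}{\lambda+2}.
\]
There are a convex body $D$ of area $\pi$ with two kinks of interior angle $\omega$ and a constant $C$ with the following property. For each small $\eta_1>0$ there is $R_0$ such that, for $R_0\le R\le\infty$, some admissible S3-transformation of $\Omega_R$ has an obstacle of area $\pi$ and barycenter $0$ and satisfies
\[
\det D\tau\ge\eta_1,\qquad d_H(D_\tau,D)\le C\eta_1^{1/\beta}.
\]
For arbitrary $\lambda>-1$ and $a>0$ the same holds if $\omega$ is close enough to $\pi$.
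\end{theorem}

For $\lambda=0$ and $\omega=\frac\pi2$ the exponent is $1/\beta=3.38\ldots$. By Theorem~\ref{thm:S2}, the same body $D$ stays at a fixed positive distance from all feasible obstacles of S2, uniformly for large $R$.

\begin{proof}
The parameters are as in P1 or P2. First let $R=\infty$. Choose $A=A_t$ such that \eqref{eq:lensarea} equals $\pi$. By Lemma~\ref{lem:est}(i),
\[
(1+\kappa g_0)^2\ge A_t^{-2}\ge A_1^{-2}>(1+\kappa g_0)^2-2g_0\ge(1+g_0/K)^2 .
\]
Hence $A_t$ and $E_*$ are bounded below by positive constants independent of $t$.

Let $t<1$ and $s=tz^{-2}$. From \eqref{eq:rep} and \eqref{eq:ansatz} we get
\begin{align*}
\Re\tau_z&=E_*+A_t\Re(f+g/K),\\
|\tau_{\bar z}|&\le E_*+A_t|g|+A_t(K-1)(1-|s|)\,|f'+g'/K| .
\end{align*}
Lemma~\ref{lem:est}(ii) and \eqref{eq:f} give $\Re\tau_z-|\tau_{\bar z}|\ge A_t(1-t)^\beta/100$. Therefore
\[
\det D\tau\ge\big(\Re\tau_z-|\tau_{\bar z}|\big)\Re\tau_z\ge\frac{A_tE_*}{100}(1-t)^\beta\ge c_0(1-t)^\beta
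\]
with $c_0>0$ independent of $t$. By Lemma~\ref{lem:est}(iii), $\tau$ is admissible. Its obstacle has area $\pi$ and, by symmetry, barycenter $0$.

Let $D$ be the body of Lemma~\ref{lem:convex} with $A=A_1$. Using $1-t^j\le j(1-t)$ in \eqref{eq:curve} and \eqref{eq:lensarea}, we find
\[
|A_t-A_1|+\|\gamma_t-\gamma_1\|_{L^\infty}\le C(1-t).
\]
A comparison of winding numbers gives the same bound for $d_H(D_\tau,D)$. We choose $t$ with $c_0(1-t)^\beta=2\eta_1$. This proves the theorem for $R=\infty$.

Now keep $t$ fixed and let $R$ be finite. For a smooth trace $\gamma$, write the left side of \eqref{eq:residual} for the load of $\tau_R[\gamma]$ as $(\mathcal B+\mathcal B_R)(\gamma-\id)$, where the linear operator $\mathcal B$ belongs to $R=\infty$. By Lemma~\ref{lem:wall}, $\|\mathcal B_R\|_{C^0\to C^k}\to0$ for every $k$. The operator $\mathcal B$ has a right inverse $\mathcal Q$ that is bounded on every $C^k(\Gamma)$. Indeed, we may take $G=0$ and obtain $E$ by dividing Fourier coefficients by multiples of $a^2+(m+1)^2$, as in \eqref{eq:S3}.

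Consider $\gamma=x\gamma_t+\xi$ with $(x,\xi)\in\mathbb R\times\mathbb C$ near $(1,0)$. This is the trace of \eqref{eq:ansatz} with $A=xA_t$, translated by $\xi$, so $\mathcal B(\gamma-\id)=0$. For large $R$ the equation
\[
v=-\mathcal Q\mathcal B_R(\gamma-\id+v)
\]
has a unique solution $v\in C^0(\Gamma)$. It depends affinely on $(x,\xi)$ and tends to zero in every $C^k$ as $R\to\infty$. By construction, $\tau_R[\gamma+v]$ is an S3-transformation.

The map that sends $(x,\xi)$ to the area and barycenter enclosed by $x\gamma_t+\xi$ is a local diffeomorphism. The corresponding maps for $\gamma+v$ converge to it uniformly. By Brouwer degree, we can choose $(x,\xi)\to(1,0)$ such that $\gamma+v$ encloses area $\pi$ and has barycenter $0$. Then $\gamma+v\to\gamma_t$ smoothly. By Lemmas~\ref{lem:rep} and~\ref{lem:wall}, $D\tau_R[\gamma+v]-D\tau_\infty[\gamma_t]\to0$ uniformly on $\Omega_R$. So for large $R$ this transformation is admissible and satisfies both estimates.
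\end{proof}

\begin{remark}\label{rem:sharp}
The area $\pi$ in Theorem~\ref{thm:S2} cannot be lowered. Let $R=\infty$ and replace all $k_j$ by $0$. Then $E=1-A$ is constant, and by \eqref{eq:S2} the ansatz \eqref{eq:ansatz} gives S2-transformations. For small $\beta$, Lemma~\ref{lem:est}(ii), (iii) and Lemma~\ref{lem:convex} remain valid with $g=0$. Hence these transformations are admissible for $0<A\le1$ and $t<1$. By \eqref{eq:lensarea}, their area is $\pi A^2(1-O(\beta^2))$. So for every prescribed area less than $\pi$, admissible S2-obstacles of that area converge to a convex lens with two kinks.
\end{remark}

\section{Conclusion and Outlook}

Exchanging the Laplace--Beltrami equation and the multiplication by the normal changes the closure of the feasible set. With scalar smoothing, the volume constraint and the positivity of the Jacobian together exclude every kink. With vector-valued smoothing they allow the right angle that occurs in Stokes flow. This is a reason to prefer S3 when a pointed optimum is expected.

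The results are restricted to two dimensions, a circular reference obstacle and a distant outer boundary. The constants $\delta$ and $R_0$ in Theorem~\ref{thm:S2} come from a compactness argument. We therefore make no claim about the particular channel in \cite{HSU}, and the rounding of the tip may be too small to be seen on a given mesh. The lens of Theorem~\ref{thm:S3} has the angle and the symmetry of the profile of least drag, but we have not shown that S3 reaches this profile itself. That question, and the case of conical tips in three dimensions, remain open.

\end{document}
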